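\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lh}{\widehat{\mathcal L}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Rad}{Rad}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Statistical Benefit of Linear Layers Is Unbounded in General\\ and at Most a Fifth Power on Well-Spread Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Placing linear layers in front of a shallow ReLU network leaves the representable functions unchanged and alters only which of them have small weights. This paper determines how much this can reduce the number of samples needed to learn. Without assumptions on the inputs there is no limit. For every $L_0\ge3$ and $N$, we give a planar problem with a two-unit single-index target that every depth $L\ge L_0$ learns from $30$ samples and that no smaller depth learns from $N$ samples, however the regularization is tuned. Moreover, within any finite range of depths, the set of depths at which minimum-cost interpolation generalizes can be prescribed arbitrarily. For well-spread inputs, such as Gaussian or uniform ones, we determine the learning curve of every bounded target, for all depths and dimensions at once. Up to logarithmic factors in the sample size and any fixed additive error, the test error of the best-tuned network equals the approximation error at an explicit cost budget. Consequently, whatever any number of linear layers can learn from $n$ samples in dimension $d$, a two-layer network learns from $\widetilde O(dn^4)$ samples. This bound is attained, giving a gap of $d$ versus $d^5$. It also follows that linear layers can improve the exponent of a convergence rate.
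\end{abstract}

\section{Introduction}

Comparisons between deep and shallow networks usually mix two effects. Deeper networks represent more functions, and they assign different weight norms to the functions they represent. Parkinson, Ongie, and Willett \cite{POW} studied architectures in which only the second effect is present: two-layer ReLU networks whose input matrix is factored into $L-1$ linear layers. They showed that the resulting \emph{representation cost} favors functions that vary mostly along a few directions, and they observed better generalization in experiments. They asked whether such an improvement can be proved, and suggested that it could only affect constants. Behind this lies a basic question: \textbf{How much can depth help learning when it adds no expressivity?}

We answer this question for cost-minimizing networks. The answer depends on the inputs, because linear layers act in two ways. First, the cost of varying along a direction is concave in the amount of variation. If one part of the data forces a steep slope in some direction, that direction becomes cheap everywhere else. When the inputs have several length scales, this discount decides what is learned. Second, linear layers make memorization more expensive relative to low-dimensional targets. When the inputs are well spread, this second effect alone determines the learning curve up to logarithms, and we compute it.

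\paragraph{Contributions}
This paper does the following:
\begin{itemize}
\item Proves an unbounded separation in sample complexity between each depth and all smaller ones. In particular, one extra linear layer can reduce the sample size from exponential in the bit length of the problem to $30$ (Theorem~\ref{thm:plane}).
\item Shows that success and failure can alternate with depth in any prescribed finite pattern (Theorem~\ref{thm:pattern}).
\item Gives matching upper and lower bounds on the learning curve of every bounded target on well-spread inputs, with constants independent of depth and dimension (Theorem~\ref{thm:curve}).
\item Identifies the largest possible benefit of linear layers on such inputs (Corollary~\ref{cor:five}), and shows that they can change convergence exponents (Corollary~\ref{cor:rates}).
\end{itemize}

\subsection{Related work}

\paragraph{Linear layers and representation costs}
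The cost studied here is that of \cite{OW,POW}. Ongie and Parhi \cite{OP} develop the quasi-Banach structure of deep representation costs, and Jacot \cite{Jacot} relates their large-depth limit to a notion of rank. The idea that a spectral penalty lets different parts of a problem share a direction is familiar from multi-task feature learning \cite{AEP}.

\paragraph{Depth separation in learning}
The closest work is by Parkinson, Ongie, Willett, Shamir, and Srebro \cite{POWSS}. They show that a second \emph{nonlinear} hidden layer can reduce sample complexity exponentially and can increase it only polynomially. Their separation is inherited from a separation in width, and linear layers admit no such separation. We use their learning rules. In Section~\ref{sec:spread} we also follow their template, used earlier for parities by Ardeshir, Hsu, and Sanford \cite{AHS}: a cheap interpolant limits what can be learned, and uniform convergence gives a converse. The two bounds differ polynomially in those works, and here they match.

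\paragraph{Capacity and memorization}
General norm-based bounds \cite{Bach,GRS} give sample sizes of order at least $dB^2$ for our inputs, where $B$ is the product of the layer norms. For two layers in fixed dimension, Siegel and Xu \cite{SX} found the entropy exponent $2d/(d+3)$, and Parhi and Nowak \cite{PN} derived the corresponding rates. Our upper bound adapts the local expansion of units in \cite{SX} to an unknown ellipsoid in arbitrary dimension. Bubeck, Eldan, Lee, and Mikulincer \cite{BELM} approximately memorize $n\le\mathrm{poly}(d)$ points with near-optimal weight and size. We need exact interpolation for all $n$ and under rank constraints. We obtain it from a high-moment argument, the Fourier method of discrepancy theory \cite{BC}, Maurey's sampling argument \cite{Pisier}, and an iteration on residuals as in \cite{BELM}.

\subsection{Outline}
Section~\ref{sec:def} defines the networks and learning rules. Section~\ref{sec:multi} states the unbounded separations, Section~\ref{sec:spread} treats well-spread inputs, and Section~\ref{sec:disc} discusses limitations. The main proofs are in the appendices.

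\subsection{Notation}
We write $[t]_+=\max\{t,0\}$ and $[d]=\{1,\dots,d\}$. The Euclidean norm is $\|\cdot\|$, and $\|V\|_{S^p}$ is the $\ell^p$ quasi-norm of the singular values of $V$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the parameter $\kappa$ of Definition~\ref{def:spread}. The symbol $\lesssim$ hides such a constant and a fixed power of the logarithm of the parameters involved.

\section{Problem Formulation}\label{sec:def}

For $L\ge2$, consider networks on $\R^d$ of arbitrary finite widths, with their weight decay penalty:
\[
h_\theta(x)=a^\T[W_{L-1}\cdots W_1x+b]_++c,\qquad
C_L(\theta)=\frac1L\Big(\|a\|^2+\sum_{l=1}^{L-1}\|W_l\|_F^2\Big).
\]
The representation cost is $R_L(f)=\inf\{C_L(\theta):h_\theta=f\}$. We write $\|f\|_L=R_L(f)^{L/2}$ for its $1$-homogeneous version. The cost $R_2(f)$ is the infimum of $\sum_k|a_k|\|w_k\|$ over two-layer representations of $f$. Placing networks in parallel shows that $R_L(f+g)\le R_L(f)+R_L(g)$. If $f$ depends only on an $r$-dimensional projection of $x$, that is, has \emph{index rank} at most $r$, then \cite[Theorem 4.1]{POW} gives
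\begin{equation}\label{eq:rank}
R_2(f)\le\|f\|_L\le r^{L/2-1}R_2(f).
\end{equation}

The data are $n$ independent copies of a pair $(x,y)\in\R^d\times[-1,1]$, and the target is $f^*(x)=\E[y\mid x]$. Let $\bar f$ denote $f$ truncated to $[-2,2]$. The training loss and test error are
\[
\Lh(f)=\frac1n\sum_{i=1}^n(\bar f(x_i)-y_i)^2,\qquad \err(f)=\big(\E(\bar f(x)-f^*(x))^2\big)^{1/2}.
\]

\begin{definition}[Solutions and sample complexity]
A depth-$L$ \emph{solution at tolerance} $\tau\ge0$ is a minimizer of $R_L(f)$ subject to $\Lh(f)\le\tau$. The \emph{sample complexity} $n_L(\varepsilon)$ is the least $n$ such that, with probability at least $1/2$, there is a tolerance at which every solution has error at most $\varepsilon$.
\end{definition}

The case $\tau=0$ is the minimum-cost interpolation problem of \cite{POW}. Every minimizer of $\Lh+\lambda R_L$ is a solution at its own training loss, so our lower bounds cover every weight decay parameter $\lambda>0$. Solutions exist whenever the constraint is feasible, by compactness. Indeed, Carath\'eodory's theorem reduces the ReLU layer to $n+1$ units, the other layers need width at most $d$, and the biases can be confined to a bounded range.

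\subsection{An ellipsoid form of the representation cost}

Given $\theta$, let $V=W_{L-2}\cdots W_1$ and $p=2/(L-2)$. Let $\mu=\sum_k|a_k|\|w_k\|$, where the $w_k$ are the rows of $W_{L-1}$. The variational formula for Schatten quasi-norms (see \cite[Lemma 2.1]{POW}) and the AM--GM inequality give
\begin{equation}\label{eq:split}
C_L(\theta)\ \ge\ \tfrac2L\,\mu+\tfrac{L-2}L\|V\|_{S^p}^p\ \ge\ \big(\mu\|V\|_{S^p}\big)^{2/L}.
\end{equation}
For $L=2$ we take $V=I$ and $p=\infty$, and omit the term with coefficient $L-2$.

\begin{lemma}\label{lem:ell}
If $\|f\|_L<B$, then $f(x)=c+\sum_kc_k[w_k^\T x+b_k]_+$, where $\sum_k|c_k|\le1$ and all $w_k$ lie in a centered ellipsoid with semi-axes $\alpha_1\ge\dots\ge\alpha_d\ge0$ satisfying $\|\alpha\|_p\le B$. In particular,
\begin{equation}\label{eq:axes}
\alpha_s\le(\alpha_1\cdots\alpha_s)^{1/s}\le Bs^{1-L/2}\qquad\text{for all }s\in[d].
\end{equation}
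\end{lemma}
\begin{proof}
Choose a representation with $C_L(\theta)<B^{2/L}$, and rescale the units so that the nonzero rows of $W_{L-1}$ have norm $\mu$. The ellipsoid is the image of the unit ball under $\mu V^\T$, and \eqref{eq:split} gives $\|\alpha\|_p\le B$. Applying AM--GM to $\alpha_1^p,\dots,\alpha_s^p$ gives \eqref{eq:axes}, which is trivial for $L=2$.
\end{proof}

\section{Unbounded separations between depths}\label{sec:multi}

\subsection{Each linear layer can help without limit}

Let $A\gg a\gg1$, and consider the single-index target on $\R^2$
\begin{equation}\label{eq:twounit}
f^*(x)=A[-x_1]_++a[x_1-1]_+ .
\end{equation}
The input distribution puts mass $1/8$ on each of the four points $(-1/A,z)$ and $(0,z)$ with $z\in\{0,1\}$. It spreads mass $1/4$ uniformly over each of the segments $\{1\}\times[0,1]$ and $\{1+1/a\}\times[0,1]$. The label is $y=f^*(x)\in\{0,1\}$.

\begin{theorem}\label{thm:plane}
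For every $L_0\ge3$ there is a constant $C$ such that, for every $N\ge2$, there are $a\le A\le N^C$ with the following properties.
\begin{enumerate}
\item[(i)] If $n\ge30$, then with probability at least $0.9$, every minimum-cost interpolant of every depth $L\ge L_0$ has error at most $1/N$.
\item[(ii)] If $n\le N$, then with probability at least $0.9$, every solution of every depth $L<L_0$, at every tolerance, has error greater than $1/20$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:plane}, and the idea is as follows. The four atoms force a cost of about $A^{2/L}$. Fitting the segments correctly raises this to $(A+a)^{2/L}$, an increase of order $aA^{2/L-1}$. Memorizing them through the irrelevant coordinate $x_2$ instead costs $\mathrm{poly}(n)$. We choose $a$ so that the comparison reverses between depths $L_0-1$ and $L_0$. The problem is described by $O(\log N)$ bits, so the separation is exponential in its description length.

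\subsection{The successful depths can be prescribed}

One might expect generalization to improve with depth up to some point and then deteriorate. No such rule holds in general.

\begin{theorem}\label{thm:pattern}
There is an absolute constant $C$ with the following property. Let $M\ge3$ and $N\ge2$, and let $\mathcal S\subseteq\{2,\dots,M\}$ be nonempty. There is a noiseless distribution on $\R^{M-1}\times\{0,1\}$ such that, whenever $CM^3\log M\le n\le N$, with probability at least $0.9$ all minimum-cost interpolants $\hat f_L$ with $2\le L\le M$ satisfy
\[
\err(\hat f_L)\le1/N\quad\text{if }L\in\mathcal S,\qquad\qquad\err(\hat f_L)\ge1/3\quad\text{if }L\notin\mathcal S.
\]
\end{theorem}

The proof, in Appendix~\ref{app:pattern}, constructs $O(M^3)$ labeled points that set a depth-dependent price on each coordinate. On the rest of the data, each depth then uses essentially one coordinate, and different depths use different coordinates.

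\section{Learning curves on well-spread data}\label{sec:spread}

The preceding examples rely on very close pairs of inputs with different labels. We now turn to distributions without such fine structure.

\begin{definition}[Well-spread inputs]\label{def:spread}
The input $x$ is \emph{well spread} with constant $\kappa\ge1$ if two conditions hold. For each unit vector $u$, the variable $u^\T x$ has density at most $\kappa$ and satisfies $\Pr(|u^\T x|>t)\le2e^{-t^2/\kappa^2}$. For each $s\in[d]$, the first $s$ coordinates have joint density at most $\kappa^s$.
\end{definition}

This is assumed throughout the section. It holds with an absolute $\kappa$ for $N(0,I_d)$ and, by \cite{Ball}, for the uniform distribution on $[-\frac12,\frac12]^d$ used in the experiments of \cite{POW}.

\subsection{The learning curve of an arbitrary target}

\begin{definition}[Approximation error and capacity]
For $B\ge1$, let $\mathcal A_L(B)=\inf\{\err(f):\|f\|_L\le B\}$ and
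\begin{equation}\label{eq:psi}
\Psi_L(B)=d\min\big\{d,\,B^{2/(L-1)}\big\}+\max_{s\in[d]}\ s\,\big(Bs^{1-L/2}\big)^{\frac{2s}{s+3}} .
\end{equation}
\end{definition}

The first term counts the parameters of the subspace on which the network varies appreciably. The second measures the complexity of a function of $s$ variables that has paid the rank factor in \eqref{eq:rank}. We always have $\max\{d,\sqrt B\}\le\Psi_L(B)\le2dB^2$, and $\Psi_L(tB)\le t^2\Psi_L(B)$ for $t\ge1$. Up to constants, the two extreme cases are
\begin{equation}\label{eq:extremes}
\Psi_2(B)\asymp dB^{2d/(d+3)},\qquad\qquad\Psi_L(B)\asymp d+\sqrt B\quad\text{for }L\ge2+2\log_2B.
\end{equation}

\begin{theorem}\label{thm:curve}
There is a constant $C=C(\kappa)$ such that the following hold for all $d\ge1$, $L\ge2$, $B\ge1$, $\gamma\in(0,1]$, and every conditional law of $y\in[-1,1]$. Put $\Lambda=\log(8dB/\gamma)$.
\begin{enumerate}
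\item[(i)] If $n\le\Lambda^{-C}\gamma^2\Psi_L(B)$, then with probability at least $0.9$, every solution at every tolerance $\tau\ge\gamma^2$ has error at least $\mathcal A_L(B)$. If $s=2$ is omitted from the maximum in \eqref{eq:psi}, the same holds for all $\tau\ge0$.
\item[(ii)] If $n\ge\Lambda^C\gamma^{-2}\Psi_L(B/\gamma)$, then with probability at least $0.9$, there is a tolerance $\tau\ge\gamma^2$ at which every solution has error at most $\mathcal A_L(B)+3\gamma$.
\end{enumerate}
\end{theorem}

Thus the learning curve is the approximation curve under the change of variable $n=\Psi_L(B)$. This holds for each individual target, with or without noise or low-dimensional structure. The two halves rest on the following propositions, in which $\lesssim$ hides only $C\log^C(2n)$.

\begin{prop}[Interpolation costs]\label{prop:mem}
Fix $s\in[d]$. Each of the following holds with probability at least $0.9$ over the inputs, simultaneously for all labels in $[-1,1]^n$, with a network $f$ that depends only on the first $s$ coordinates.
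\begin{enumerate}
\item[(a)] If $s\ne2$, there is an interpolant with $R_2(f)\lesssim s^2n^{(s+3)/(2s)}$.
\item[(b)] If $s=2$ and $\tau\in(0,1]$ is fixed, there is $f$ with $\Lh(f)\le\tau$ and $R_2(f)\lesssim(n/\tau)^{5/4}$.
\item[(c)] If $s\ge C_1\log(2n)$ for a suitable $C_1=C_1(\kappa)$, there is an interpolant with $R_2(f)\lesssim\sqrt{n/s}$ whose index rank is either at most $1$ or $\lesssim n/s$.
\end{enumerate}
\end{prop}

\begin{prop}[Uniform convergence]\label{prop:unif}
Fix $K>1$, and let $n$ be as in Theorem~\ref{thm:curve}(ii). With probability at least $0.95$, every $f$ with $\|f\|_L<B$ satisfies
\[
\err(f)^2\le\tfrac K{K-1}\big[\Lh(f)-\Lh(f^*)\big]_++K\gamma^2 .
\]
\end{prop}

The propositions are proved in Appendices~\ref{app:mem} and~\ref{app:unif}. The theorem and its corollaries are deduced in Appendix~\ref{app:curve}.

\subsection{The largest possible benefit of linear layers}

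For an integer $\omega\ge1$, let $g_\omega$ be the sawtooth that vanishes outside $[0,1]$ and consists of $\omega$ symmetric teeth of height $1$ and width $1/\omega$.

\begin{corollary}\label{cor:five}
For every target, every depth $L$, and every $\varepsilon\in(0,1)$,
\[
n_2(2\varepsilon)\lesssim\varepsilon^{-4}\,d\,n_L(\varepsilon)^4 .
\]
Conversely, let $x\sim N(0,I_d)$ and $y=g_\omega(x_1)$ with $3\le d\le\omega\le2^d$, and let $L\ge2+4\log_2\omega$. For each sufficiently small fixed $\varepsilon$, we have $n_L(\varepsilon)\lesssim\omega$ and $n_2(2\varepsilon)\gtrsim d\omega^4$, with constants depending on $\varepsilon$.
\end{corollary}

At fixed accuracy, therefore, $n_2\lesssim\max\{d,n_L\}^5$, however fast $L$ grows. Taking $\omega=d$ shows that the exponent $5$ cannot be lowered.

The suggestion in \cite[Section 6]{POW} that linear layers can only improve constants rests on the minimax optimality of two-layer networks for multi-index models. This optimality fails for Lipschitz link functions.

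\begin{corollary}\label{cor:rates}
Fix $d\ge3$ and let $x\sim N(0,I_d)$. Let $n_L^*(\varepsilon)$ be the supremum of $n_L(\varepsilon)$ over all laws of $y\in[-1,1]$ whose target is a $1$-Lipschitz single-index function. As $\varepsilon\to0$,
\[
n_L^*(\varepsilon)\gtrsim\varepsilon^{-4d/(d+3)}\quad\text{for each fixed }L,\qquad\quad n^*_L(\varepsilon)\lesssim\varepsilon^{-3}\quad\text{for }L\ge C\log(1/\varepsilon).
\]
The implied constants depend on $d$, and in the first bound also on $L$.
\end{corollary}

The order $\varepsilon^{-3}$ corresponds to the one-dimensional minimax rate \cite{Stone}. For $d\ge10$, no fixed depth attains it.

\section{Discussion, Limitations, and Future Directions}\label{sec:disc}

Depth alone can separate learners as strongly as an additional nonlinear layer does. It does so by carrying a direction from one region of the input space to another, and such a separation is impossible on well-spread inputs. There, a target is learned roughly when it becomes cheaper than memorization, and the gain from depth is at most a fifth power.

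All results concern global minimizers, and they do not show that gradient methods find them. The examples in Section~\ref{sec:multi} use weights polynomial in $N$ and require the cost to be minimized to correspondingly high precision. Theorem~\ref{thm:pattern} covers interpolants only.

Theorem~\ref{thm:curve}(ii) uses a tolerance that depends on the target. Because $R_L$ is not convex, this tolerance need not correspond to any penalty parameter $\lambda$. The two halves of the theorem differ by powers of $\gamma$, and they need not match at very small tolerances when $s=2$ is the maximizer in \eqref{eq:psi}. Closing these gaps and finding the learning curve of the penalized estimator remain open.

\appendix

\section{Proofs of the Results in Section~\ref{sec:multi}}

We use two elementary facts. First, let $g_k$ be the gradient of unit $k$, including its outer weight, on its active side. Then
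\begin{equation}\label{eq:seg}
f(Q)-f(P)=\sum_kt_k\,g_k^\T(Q-P),
\end{equation}
where $t_k\in[0,1]$ is the fraction of the segment $PQ$ on which unit $k$ is active.

Second, a univariate hat function of height $1$ and half-width $\delta$ has $R_2$ cost at most $4/\delta$. Up to $N$ uniform points in $[0,1]$, together with $0$ and $1$, are $c/N^2$-separated with probability $1-O(c)$. On this event, any labels in $[-1,1]$ at these points are interpolated by a function supported in $[-1,2]$ with $R_2$ cost at most $CN^3$.

\subsection{Proof of Theorem~\ref{thm:plane}}\label{app:plane}

Constants in this proof depend on $L_0$. Let $A$ be a large power of $N$, and let $a=A^{1-4/(2L_0-1)}$. Then both $a/A^{1-2/L_0}$ and $A^{1-2/(L_0-1)}/a$ are fixed negative powers of $A$.

\begin{proof}[Proof of (ii)]
Assume that the values of $x_2$ sampled on the two segments are separated as above. Let $L<L_0$, and suppose that a solution $f$ has $\err(f)\le1/20$. Then $f$ is within $1/4$ of the label at each atom. Hence the slopes
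\[
A_z=A\big(f(-1/A,z)-f(0,z)\big),\qquad z\in\{0,1\},
\]
lie in $[A/2,3A/2]$. Let $\hat A=\max\{A_0,A_1\}$. The error bound also gives a $z\in[0,1]$ with $f(1+1/a,z)-f(1,z)\ge1/2$. By \eqref{eq:seg}, every representation of $f$ has $\sum_k[-g_{k1}]_+\ge\hat A$ and $\sum_k[g_{k1}]_+\ge a/2$. Therefore
\begin{equation}\label{eq:lowcost}
R_2(f)\ge\hat A+a/2 .
\end{equation}

Let $b$ be the affine function with $b(z)=(1-A_z/\hat A)/A$ for $z=0,1$. The unit $\hat A[-x_1-b(x_2)]_+$ has $R_2$ cost at most $\hat A+1$. It equals $A_z/A$ at $(-1/A,z)$ and vanishes on the rest of the support. Add a function of $x_2$, of $R_2$ cost at most $CN^3$, that equals $f(0,z)$ at $z=0,1$ and equals the labels at the other sampled values. The sum agrees with $f$ on the atoms and interpolates the remaining data, so its loss is at most $\Lh(f)$. Minimality of $f$, subadditivity, and \eqref{eq:rank} give
\[
R_2(f)\le\big((\hat A+1)^{2/L}+(CN^3)^{2/L}\big)^{L/2}\le\hat A+CN^3A^{1-2/(L_0-1)} .
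\]
This contradicts \eqref{eq:lowcost} when $A$ is a large enough power of $N$.
\end{proof}

\begin{proof}[Proof of (i)]
With probability at least $1-4(7/8)^{30}-2(3/4)^{30}>0.9$, the sample contains all four atoms and a point of each segment. Let $f$ be a minimum-cost interpolant with $L\ge L_0$. Then $\|f\|_L\le A+a<B:=A+2a$. Apply Lemma~\ref{lem:ell} and put $g_k=c_kw_k$.

\emph{The ellipse is thin.} Between the two atoms at height $z$, \eqref{eq:seg} reads $A=-\sum_kt_kg_{k1}$. Hence $\alpha_1\ge A$. With $p_0=2/(L_0-2)\ge p$ we have $\alpha_2^{p_0}\le B^{p_0}-A^{p_0}$, so
\begin{equation}\label{eq:thin}
\alpha_2\le CA(a/A)^{L_0/2-1}=o(A).
\end{equation}
For each of the two pairs of atoms we also have $\sum_k(B|c_k|+t_kg_{k1})\le2a$, and all terms are nonnegative. Call unit $k$ \emph{regular} if $-g_{k1}\ge B|c_k|/2$ and $t_k>1/2$ for both pairs. Then
\[
B\sum_{k\text{ not regular}}|c_k|\le8a,\qquad\quad-\sum_{k\text{ regular}}g_{k1}\ge A-8a .
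\]

\emph{The ellipse is nearly horizontal.} Let $P_z=(-1/(2A),z)$. Since $f$ is $B$-Lipschitz and $f(0,z)=0$, we have $|f(P_z)|\le1$. Regular units are active at $P_0$ and $P_1$, and hence on the segment between them. For the fractions $t_k$ of this segment,
\[
\Big|\sum_kt_kg_{k2}\Big|\le2,\qquad\quad-\sum_kt_kg_{k1}\ge A-16a .
\]
If the long axis has direction $(\cos\phi,\sin\phi)$, then $|g_{k2}\cos\phi-g_{k1}\sin\phi|\le|c_k|\alpha_2$. Summing with weights $t_k$ gives $(A-16a)|\sin\phi|\le2+\alpha_2$. Thus every unit satisfies
\begin{equation}\label{eq:w2}
|w_{k2}|\le B|\sin\phi|+\alpha_2\le C(1+\alpha_2)=o(A).
\end{equation}

\emph{Little weight is active on the two segments of the support.} Let $Q$ be a training point on one of them. A regular unit has $|w_{k1}|\ge B/2$, so by \eqref{eq:w2} its boundary is vertical up to an angle $o(1)$. It is active at $P_0$. If it is also active somewhere on either segment, it is therefore active on at least half of $P_0Q$. Let $J$ be the set of such regular units. Every regular unit has $g_k^\T(Q-P_0)\le-B|c_k|/4$, so \eqref{eq:seg} gives
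\[
-1\le f(Q)-f(P_0)\le16a-\frac B8\sum_{k\in J}|c_k| .
\]
Hence the units active on the two segments, regular or not, have $\sum|c_k|\le Ca/A$. By \eqref{eq:thin} and \eqref{eq:w2}, the variation of $f$ along each segment is at most
\[
C\frac aA(1+\alpha_2)\le C\frac aA+C\Big(\frac a{A^{1-2/L_0}}\Big)^{L_0/2}\le\frac1N .
\]
Each segment contains a training point and carries a constant label, so $\err(f)\le1/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pattern}}\label{app:pattern}

\begin{proof}
Constants in this proof depend on $M$. Index the $d=M-1$ coordinates by $j=2,\dots,M$. Let $Z$ be a large power of $N$, and set
\[
q_j=1-2/j,\qquad A_j=Z^{2q_j},\qquad\ell_j=Z^{1-q_j^2},\qquad D=Z^{M+6}.
\]

\emph{The distribution.} For each $j$, fix a set $P_j$ of $4d^2$ points, any $d$ of them affinely independent, with coordinate $j$ equal to $-1$ and the others in $[1,2]$. The \emph{anchors} are the triples $D\xi+\{-1,0,1\}e_j/A_j$ for $\xi\in P_j$, together with $o=(-2,\dots,-2)$ and the points $o+e_j$. Label them by
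\[
f_0(x)=\sum_jA_j[-x_j-D]_+ .
\]
Each triple receives the labels $1,0,0$. With probability $1/2$, draw a uniformly random anchor. Otherwise draw a uniform $y\in\{0,1\}$ and set $x_j=\ell_j(1+u_j)$. Here $u_j=y$ for $j\in\mathcal S$, and the other $u_j$ are independent and uniform on $[0,1]$.

With probability at least $0.9$, the sample contains every anchor, contains non-anchor points with both labels, and has $c/N^2$-separated distinct values of each $u_j$. We work on this event and fix $L$.

\emph{An upper bound on the cost.} Add to $f_0$ a function of $x_L$ that is supported in $[0,3\ell_L]$, interpolates the non-anchor points, and has $R_2$ cost at most $CN^3/\ell_L$. This function vanishes on the anchors. By subadditivity, \eqref{eq:rank}, and concavity, a minimum-cost interpolant $f$ has a representation $\theta$ with
\begin{equation}\label{eq:budget}
C_L(\theta)\le\sum_jA_j^{2/L}+\eta,\qquad\eta=CN^3\ell_L^{-1}A_L^{-q_L}=CN^3Z^{-1-q_L^2}.
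\end{equation}
Use the notation of \eqref{eq:split}. Let $v_j$ be column $j$ of $V$ and $\sigma_j=\|v_j\|$, so that $g_{kj}=a_kw_k^\T v_j$. From \eqref{eq:split}, \eqref{eq:budget}, and $1\le A_j\le\mu\sigma_j$, we get $cZ^{-2}\le\sigma_j\le CZ^{M-2}$. Let $\rho_{ij}$ be the cosine of the angle between $v_i$ and $v_j$, and put $r_j=\min\{1/2,\max_{i\ne j}\rho_{ij}^2\}$.

\emph{Sorting the units.} Each triple spans a short segment. Let $K_j$ consist of the nonconstant units whose boundary meets at least $d$ of the segments belonging to $P_j$. Such a boundary passes within distance $1$ of $d$ affinely independent points of $DP_j$. Hence $|g_{ki}|\le(C/D)|g_{kj}|$ for $i\ne j$, and inside $[-2D,2D]^d$ the boundary lies in the slab $|x_j+D|\le C$. It therefore misses the other triples and the cube $[-2,2Z]^d$. In particular, the sets $K_j$ are disjoint. Let $K_0$ contain the remaining units, and let $\mu_j=\sum_{k\in K_j}|a_k|\|w_k\|$, including for $j=0$.

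Subtracting from $v_j$ its projection on $v_i$ gives
\[
\Big|g_{kj}-\frac{\rho_{ij}\sigma_j}{\sigma_i}g_{ki}\Big|\le|a_k|\|w_k\|\,\sigma_j\sqrt{1-\rho_{ij}^2}.
\]
For $k\in K_j$, the left side is at least $(1-CZ^{-6})|g_{kj}|$.

The second difference of $f$ on each triple of $P_j$ equals $1$. Unit $k$ contributes at most $|g_{kj}|/A_j$ to it, and contributes nothing unless its boundary meets the segment. Averaging over the $4d^2$ triples gives
\begin{equation}\label{eq:anchor}
A_j\le\sum_{k\in K_j}|g_{kj}|+\frac{\mu_0\sigma_j}{4d}\le(1+CZ^{-6})\,\mu_j'\sigma_j\sqrt{1-r_j},\qquad\mu_j':=\mu_j+\frac{\mu_0}{2d}.
\end{equation}

\emph{A lower bound on the cost.} Let $\beta_j$ be the distance from $v_j$ to the span of $\{v_i:i>j\}$. These distances are the diagonal entries of a triangular factor of $V$. Weyl's inequality between eigenvalues and singular values therefore gives $\|V\|_{S^p}^p\ge\sum_j\beta_j^p$. By \eqref{eq:split} and AM--GM,
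\begin{equation}\label{eq:Ej}
C_L(\theta)\ge\frac{\mu_0}L+\sum_jE_j,\qquad E_j:=\tfrac2L\mu_j'+\tfrac{L-2}L\beta_j^p\ \ge\ (\mu_j'\beta_j)^{2/L}.
\end{equation}
For $L=2$ this holds with $\beta_j=\sigma_j=1$ and $r_j=0$.

We claim that $\beta_j^2/\sigma_j^2\ge1-4d^2\sum_{i>j}r_i$. This is trivial unless $r_i<1/(4d^2)$ for all $i>j$. In that case the matrix $(\rho_{ii'})_{i,i'>j}$ has all eigenvalues at least $1/2$, so $1-\beta_j^2/\sigma_j^2\le2\sum_{i>j}\rho_{ij}^2\le2\sum_{i>j}r_i$. Combining the claim with \eqref{eq:anchor} yields
\begin{equation}\label{eq:Elow}
E_j\ge A_j^{2/L}\Big(1+\frac{r_j}L-8d^2\sum_{i>j}r_i\Big)-CZ^{-4}.
\end{equation}
For $i>j$, the ratio $(A_i/A_j)^{2/L}$ is a positive power of $Z$. For large $Z$, the right sides of \eqref{eq:Elow} therefore sum to at least $\sum_jA_j^{2/L}(1+r_j/(2L))-CZ^{-4}$. Comparing with \eqref{eq:budget} and \eqref{eq:Ej}, and using $Z^{-2}\le\eta=o(1)$, we obtain
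\[
\mu_0\le C\eta,\qquad r_j\le C\eta,\qquad E_j\le CA_j^{2/L}.
\]
The last two bounds imply $\sigma_j\le2\beta_j\le CA_j^{q_L}$.

\emph{Conclusion.} On $[-2,2Z]^d$, the units outside $K_0$ sum to an affine function. Since $f(o+e_j)=f(o)$, its slope in direction $j$ is at most $\sigma_j\mu_0$ in absolute value. Thus $|\partial_jf|\le2\sigma_j\mu_0$ on this cube. As $u_j$ ranges over $[0,1]$, the function $f$ changes by at most
\[
2\sigma_j\mu_0\ell_j\le CN^3Z^{2q_jq_L-1-q_L^2+1-q_j^2}=CN^3Z^{-(q_j-q_L)^2}.
\]
For large $Z$, all coordinates $j\ne L$ together change $f$ by at most $1/(100N)$. If $L\in\mathcal S$, each non-anchor input shares its value of $u_L$ and its label with a training point, so $\err(f)\le1/N$. If $L\notin\mathcal S$, then $u_L$ is independent of the label, so $\err(f)\ge(1/2-1/100)/\sqrt2>1/3$.
\end{proof}

\section{Proof of Proposition~\ref{prop:mem}}\label{app:mem}

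Let $z_j\in\R^s$ consist of the first $s$ coordinates of the $j$th input. Let $\delta_j=\min\{1,\min_{i\ne j}\|z_i-z_j\|\}$. The density bound gives
\begin{equation}\label{eq:nn}
\Pr(\delta_j<t)\le\min\{1,n(2\kappa t)^s\}\qquad(t>0).
\end{equation}
Each exceptional event below has probability at most $0.01$ for a suitable choice of constants, and each part uses fewer than ten of them. We may thus assume that $\min_j\delta_j\ge c/n^2$ and $\max_j\|z_j\|\le C\sqrt{s\log(2n)}$. For $r\in\mathbb C^n$, write
\[
F_r(w)=\sum_jr_je^{\mathrm iw^\T z_j}.
\]

\subsection{Parts (a) and (b)}

For $s=1$, hat functions interpolate at cost $4\sum_j1/\delta_j$. By \eqref{eq:nn}, $\E\min\{1/\delta_j,n^2/c\}\lesssim n$. Markov's inequality gives a total cost $\lesssim n^2$.

Now let $s\ge2$. The least $R_2$ cost of interpolating $y$ at the points $z_j$ is a finite seminorm $\mathcal I(y)$ on $\R^n$. By the Hahn--Banach theorem, $\mathcal I(y)=r^\T y$ for some $r\in\R^n$ satisfying $\sum_jr_j=0$ and
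\[
|G_u(b)|\le1\quad\text{for all unit vectors }u\text{ and all }b,\qquad G_u(b):=\sum_jr_j[u^\T z_j-b]_+ .
\]
Let $R=1+\max_j\|z_j\|$. Taylor's formula at $-R$ gives
\[
F_r(tu)=\mathrm ite^{-\mathrm itR}G_u(-R)-t^2\int_{-R}^RG_u(b)e^{\mathrm itb}\,db .
\]
Let $\E_h$ denote expectation over $w\sim N(0,h^{-2}I_s)$, where $h\le1$. The radius $\|w\|$ has density $h\chi_s(ht)$, where $\chi_s$ is the chi density. The chi densities are uniformly bounded, so $t^4\chi_s(t)=s(s+2)\chi_{s+4}(t)\le Cs^2$. Plancherel's theorem in $t$ now gives
\begin{equation}\label{eq:planch}
\E_h|F_r|^2\le2sh^{-2}+Cs^2Rh^{-3}\le Cs^2Rh^{-3}.
\end{equation}

Let $h_j$ be the largest power of two not exceeding $\delta_j/\sqrt{2\log(2n)}$. The matrix with entries
\[
\exp\big(-\|z_i-z_j\|^2/(2h_j^2)\big)=\E_{h_j}e^{\mathrm iw^\T(z_i-z_j)}
\]
has unit diagonal and off-diagonal entries at most $1/(2n)$. Hence it maps some vector $v$ with $\|v\|_\infty\le2$ to $y$. Let $I_h=\{j:h_j=h\}$, and let $v^h$ be $v$ with its entries outside $I_h$ set to zero. Then $\E_h|F_{v^h}|^2\le6|I_h|$. By Cauchy--Schwarz and \eqref{eq:planch},
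\begin{equation}\label{eq:scales}
\mathcal I(y)=\sum_h\E_h\big[F_r\overline{F_{v^h}}\big]\le Cs\sqrt R\sum_hh^{-3/2}|I_h|^{1/2}.
\end{equation}
Only $O(\log(2n))$ values of $h$ can occur.

If $s\ge3$, we use $\min\{1,t\}\le t^{3/s}$ in \eqref{eq:nn} to get $\E|I_h|\lesssim n^{1+3/s}h^3$. Jensen's and Markov's inequalities then give (a).

If $s=2$, discard the points with $\delta_j<c\sqrt{\tau/n}$. By \eqref{eq:nn} and Markov's inequality there are at most $\tau n/9$ of them, and each has truncated loss at most $9$. Applying \eqref{eq:scales} to the remaining points gives a cost $\lesssim\sqrt n\,(n/\tau)^{3/4}$. This proves (b).\qed

\subsection{Part (c)}

Let $k=\min\{n,\lfloor s/(C_1\log(2n))\rfloor\}\ge1$.

\emph{Sparse combinations of the inputs are large.} We claim that
\begin{equation}\label{eq:rip}
\Big\|\sum_jm_jz_j\Big\|\ge c\sqrt s\,\|m\|\qquad\text{for all }m\in\R^n\text{ with at most }2k\text{ nonzero entries}.
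\end{equation}
For independent vectors in $\R^s$, the supremum $\mathsf M$ of the density satisfies $\mathsf M(\sum_jX_j)^{-2/s}\ge e^{-1}\sum_j\mathsf M(X_j)^{-2/s}$ \cite{BoCh}. For a fixed unit vector $m$, the sum in \eqref{eq:rip} thus has density at most $(\sqrt e\kappa)^s$. For small $c$, it lies in the ball of radius $2c\sqrt s$ with probability at most $e^{-s}$. By Markov's inequality we may assume $\sum_j\|z_j\|^2\le Cns$. The $2k$-sparse unit vectors have a $c/\sqrt{Cn}$-net of size at most $(2n)^{Ck}$, which is at most $e^{s/2}$ for large $C_1$. A union bound proves \eqref{eq:rip}.

If $k=n$, then \eqref{eq:rip} gives a linear interpolant of norm at most $C\sqrt{n/s}$. One unit with a large bias realizes it on the sample. From now on let $k<n$, so that $k\gtrsim s$.

\emph{High moments.} Let $w\sim N(0,\sigma^2I_s/s)$ with $\sigma^2=2c^{-2}\log(8n)$. For integer vectors $m$ as in \eqref{eq:rip},
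\[
0\le\E e^{\mathrm iw^\T\sum_jm_jz_j}\le(8n)^{-\|m\|_1}.
\]
Summed over all nonzero $m\in\mathbb Z^n$, the right side is at most $e^{2/7}-1<1/2$. So the exponentials indexed by the monomials in the expansion of $F_r^k$ have a Gram matrix with spectrum in $[1/2,3/2]$. With $\zeta_j$ independent and uniform on the unit circle, this means
\begin{equation}\label{eq:mom}
\tfrac12H(r)\le\E|F_r(w)|^{2k}\le\tfrac32H(r),\qquad H(r):=\E\Big|\sum_jr_j\zeta_j\Big|^{2k}.
\end{equation}
The norm $H^{1/(2k)}$ is invariant under permutations and changes of phase. Also $H(1,\dots,1)\ge\binom nk(k!)^2\ge(nk/e^2)^k$. Averaging over permutations therefore gives $H(r)^{1/(2k)}\ge\|r\|_1\sqrt{k/n}/e$.

\emph{Large values occur at inexpensive weights.} Fix $r\ne0$, and let $Q$ be the law of $w$ reweighted in proportion to $|F_r(w)|^{2k}$. Translating $w$ changes only the phases of the $r_j$. The Gaussian shift formula and \eqref{eq:mom} thus give
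\[
\E_Qe^{v^\T w}\le3e^{\sigma^2\|v\|^2/(2s)}\qquad\text{for all }v\in\R^s.
\]
Hence for some $\Gamma\lesssim1$ independent of $r$, the set $\mathcal W=\{w:\|w\|\le\Gamma,\ \max_j|w^\T z_j|\le\Gamma\}$ has $Q(\mathcal W)\ge1/2$. It follows that
\[
\sup_{w\in\mathcal W}|F_r(w)|\ge(H(r)/4)^{1/(2k)}\ge\tfrac16\|r\|_1\sqrt{k/n}.
\]
For real $r$ this is an inequality between support functions, so
\begin{equation}\label{eq:hull}
[-1,1]^n\subseteq6\sqrt{n/k}\ \operatorname{conv}\big\{(\cos(w^\T z_j+\phi))_{j\le n}:w\in\mathcal W,\ \phi\in\R\big\}.
\end{equation}
Piecewise linear interpolation of the cosine realizes each vector in braces by a function of index rank at most $1$ and $R_2$ cost at most $\Gamma(1+2\Gamma)$.

\emph{Reducing the rank.} Sample $O((n/k)\log(2n))$ terms from the convex combination representing $y$ in \eqref{eq:hull}. By Hoeffding's inequality, some outcome approximates $y$ within $1/2$ in every coordinate. Repeat on the rescaled residual for $O(\log(2n))$ rounds, and then interpolate what remains at cost at most $1$, using (a) with $s=1$. The total cost is $\lesssim\sqrt{n/k}$ and the index rank is $\lesssim n/k$.\qed

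\section{Proof of Proposition~\ref{prop:unif}}\label{app:unif}

Put $T=B/\gamma$, $T_s=Ts^{1-L/2}$, and $\Psi=\Psi_L(T)$. Since $n\ge\Psi$, we have $d\le n$ and $B,\,1/\gamma\le T\le\Psi^2\le n^2$. Let
\[
\Rad(\mathcal G)=\E\sup_{g\in\mathcal G}\frac1n\sum_i\epsilon_ig(x_i),
\]
where the $\epsilon_i$ are independent random signs. Call $\mathcal G$ \emph{small} if $\Rad(\mathcal G\cup-\mathcal G)\lesssim\gamma\sqrt{\Psi/n}$. Smallness is preserved by absolutely convex hulls and by sums of $O(\log(2n))$ classes. A class with an envelope of mean $\lesssim n^{-3}$ is small.

\begin{lemma}\label{lem:dec}
There is a finite list of pairs $(h,\mathcal G)$, with logarithmic cardinality $\lesssim\Psi$ and every $\mathcal G$ small, such that each $f$ with $\|f\|_L<B$ and $|f(0)|\le2+n^4$ belongs to one of the sets $h+\mathcal G$.
\end{lemma}

\begin{proof}
Let $\psi_{w,b}(x)=[w^\T x+b]_+-[b]_+$. By Lemma~\ref{lem:ell}, $f=f(0)+\sum_kc_k\psi_{w_k,b_k}$ with $\sum_k|c_k|\le1$. Here $w_k=\sum_i\alpha_i\xi_{ki}u_i$, where $\|\xi_k\|\le1$, the $u_i$ are orthonormal, and $\alpha_s\le\gamma T_s$.

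For a subspace $U$ of dimension $m$, let
\[
\mathcal D(U,t)=\{\psi_{w+v,b}-\psi_{w,b}:\ w,v\in U,\ \|v\|\le t,\ b\in\R\}.
\]
Each member is an average of functions $(v^\T x)\one_H(x)$, where $H$ is a half-space with normal in $U$. These half-spaces induce at most $(n+1)^{m+1}$ patterns on the sample. The unit sphere of $U$ has a $1/2$-net of size $5^m$. The sample matrix projected on $U$ has subgaussian rows and $m\le n$, so its expected operator norm is at most $C\sqrt n$. Massart's finite class lemma gives
\begin{equation}\label{eq:first}
\Rad(\mathcal D(U,t))\lesssim t\sqrt{m/n}.
\end{equation}
Thus the symmetric class $\mathcal D(U,t)$ is small whenever $t\lesssim\gamma\sqrt{\Psi/m}$. Define
\[
s_0=\min\{d,\lceil\log(2n)\rceil\},\qquad S=\min\big\{d,\max\{s_0,\lfloor T^{2/(L-1)}\rfloor\}\big\}.
\]

\emph{Step 1: Fix the leading $S$ axes.} Replace $(u_1,\dots,u_S)$ by a frame $(u_1',\dots,u_S')$ from a $1/T$-net, in operator norm, of the orthonormal $S$-frames. The net has logarithmic size at most $dS\log(3T)\lesssim\Psi$. Put $w_k^{(m)}=\sum_{i\le m}\alpha_i\xi_{ki}u_i'$.

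If $S<d$, then $d\ge S+1>T^{2/(L-1)}$, so $\alpha_{S+1}\le\gamma T^{1/(L-1)}\le\gamma\sqrt{\Psi/d}$. With $\alpha_{d+1}=0$, in all cases
\[
\|w_k-w_k^{(S)}\|\le\gamma+\alpha_{S+1}\le2\gamma\sqrt{\Psi/d}.
\]
By \eqref{eq:first}, replacing $w_k$ by $w_k^{(S)}$ changes each unit by a member of a small class. All classes below depend on the chosen frame but not otherwise on $f$.

\emph{Step 2: Reduce to $s_0$ axes.} Suppose $s_0\le m<S$, and let $m'=\min\{2m,S\}$. Since $m\ge\log(2n)$ and $T_m\le n^2$,
\[
\|w_k^{(m')}-w_k^{(m)}\|\le\gamma T_m\le e^6\gamma T_m^{m/(m+3)}\le e^6\gamma\sqrt{\Psi/m}.
\]
Apply \eqref{eq:first} in the span of $u_1',\dots,u_{m'}'$ for $m=s_0,2s_0,4s_0,\dots$. Up to a small class, each unit becomes $\psi_{v,b}(z)$, where $z=(u_i'^\T x)_{i\le s_0}$ and $|v_i|\le\alpha_i$.

\emph{Step 3: Round the boundaries of the units.} Let $\eta=6\gamma\sqrt\Psi$. Since $\psi_{0,b}=0$, the units with $\|v\|_\infty\le\eta$ form a small class by \eqref{eq:first}. Choose $1\le R\lesssim1$ so that $\Omega=\{\|z\|_1\le R\}$ satisfies $\E[\|z\|_1\one_{\Omega^c}]\le n^{-5}$. The functions $\psi_{v,b}\one_{\Omega^c}$ then form a small class too.

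Group the remaining units by $\|v\|_\infty\in(\nu,2\nu]$, where $\nu=\eta,2\eta,4\eta,\dots$ and $\nu<B$. Set $\delta=(\eta/\nu)^{2/3}$. Since $T\le\Psi^2$, we have $1/n\le\delta\le1$. Let $\vartheta=v/\|v\|_\infty$, and let $\beta$ be $b/\|v\|_\infty$ truncated to $[-R,R]$. On $\Omega$ we have $\psi_{v,b}=\|v\|_\infty\psi_{\vartheta,\beta}$.

Keep one coordinate $i_0$ with $|\vartheta_{i_0}|=1$ unchanged. Round the other coordinates and $\beta$ toward zero to multiples of $\delta$, obtaining $(\vartheta^\circ,\beta^\circ)$. Let $H=\{z:\vartheta^{\circ\T}z+\beta^\circ>0\}$, and define $e$ by
\begin{equation}\label{eq:main}
\psi_{v,b}\one_\Omega=\|v\|_\infty\big((\vartheta^\T z+\beta)\one_H-[\beta]_+\big)\one_\Omega+e .
\end{equation}
The two affine functions differ by at most $2R\delta$ on $\Omega$, and $e$ vanishes where their signs agree. Hence
\[
|e|\le4R\nu\delta\ \one\{|\vartheta^{\circ\T}z+\beta^\circ|\le2R\delta\}.
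\]
Since $\|\vartheta^\circ\|\ge1$, the slab has probability at most $4\kappa R\delta$. Therefore $\E e^2\lesssim\nu^2\delta^3=\eta^2$ and $\|e\|_\infty\lesssim\nu\delta\le\eta\sqrt n$.

There are at most $(CRn)^{s_0+1}$ possible half-spaces $H$. For each of them, $e$ is Lipschitz in $(\|v\|_\infty,\vartheta,\beta)$ in the uniform norm, with constant $\mathrm{poly}(n)$. So the remainders contain a uniform $n^{-3}$-net of logarithmic size $\lesssim1$. Bernstein's maximal inequality bounds their Rademacher complexity by $\lesssim\eta/\sqrt n$, and they form a small class.

\emph{Step 4: Count the boundaries used by one network.} Fix $f$ and $\nu$, and put $m_i=\min\{1,\alpha_i/\nu\}/\delta$ for $i\le s_0$. The indices with $m_i\ge1$ form an initial segment $[s]$. It contains $i_0$, because $m_{i_0}=1/\delta$.

For $i>s$ we have $\vartheta_i^\circ=0$. For $i\le s$ with $i\ne i_0$, the coordinate $\vartheta_i^\circ$ takes at most $3m_i$ values. The bias $\beta^\circ$ takes at most $3Rm_{i_0}$ values. Thus $f$ uses at most $2s_0R\,\Pi$ half-spaces at this scale, where $\Pi=\prod_{i\le s}3m_i$. By \eqref{eq:axes},
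\[
\Pi\le(3/\delta)^s\qquad\text{and}\qquad\Pi\le\big(3\gamma T_s/(\nu\delta)\big)^s .
\]
Multiply the second bound by the square root of the first, and use $T_s^{2s/(s+3)}\le\Psi$:
\[
\Pi^{3/2}\le\big(3^{3/2}\gamma T_s/\eta\big)^s\le\big(T_s/\sqrt\Psi\big)^s\le\Psi^{3/2}.
\]
So $f$ uses $\lesssim\Psi$ half-spaces over all scales.

Collect the first terms of \eqref{eq:main} by half-space. Together with $f(0)$, their sum is described by $\lesssim\Psi$ half-spaces from a list of logarithmic size $\lesssim1$, and by $\lesssim\Psi$ coefficients bounded by $\mathrm{poly}(n)$. Round the coefficients to multiples of $n^{-5}$. This makes a uniform error $\lesssim n^{-4}$ and yields a function $h$ from a list of logarithmic size $\lesssim\Psi$. Let $\mathcal G$ be the sum of the absolutely convex hulls of all the small classes above.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
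We have $\Pr(\|x\|>n^2)\le C/n^3$, so with probability at least $0.99$ the sample lies in the ball of radius $n^2$. A function with $\|f\|_L<B$ is $B$-Lipschitz. Shifting it by a constant so as to truncate $f(0)$ at $\pm(2+n^4)$ does not change $\bar f$ on this ball. The shift changes $\err(f)^2$ by at most $C/n^3$. Hence it suffices to treat the functions in Lemma~\ref{lem:dec}.

Let $\ell_f=(\bar f(x)-y)^2-(f^*(x)-y)^2$. Then $|\ell_f|\le9$, $\E\ell_f=\err(f)^2$, and $\E\ell_f^2\le25\,\E\ell_f$. We use \cite[Theorem 3.3]{BBM} with a constant sub-root function. For any class $\mathcal F$ with these boundedness and variance properties, it states that with probability at least $1-e^{-t}$, all $\ell\in\mathcal F$ satisfy
\[
\E\ell\le\frac K{K-1}\Big[\frac1n\sum_i\ell(x_i,y_i)\Big]_++CK\Big(\Rad(\mathcal F)+\frac tn\Big).
\]
By the contraction inequality, $\mathcal F=\{\ell_f:f\in h+\mathcal G\}$ has $\Rad(\mathcal F)\le6\Rad(\mathcal G)$. A union bound over the list in Lemma~\ref{lem:dec} requires $t\lesssim\Psi$. The last term is then $\lesssim K(\gamma\sqrt{\Psi/n}+\Psi/n)$, which is at most $K\gamma^2/2$ by the assumption on $n$.
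\end{proof}

\section{Proofs of Theorem~\ref{thm:curve} and Its Corollaries}\label{app:curve}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
(i) It suffices to find $f$ with $\Lh(f)\le\gamma^2$ and $\|f\|_L\le B$, since every solution $\hat f$ in question then has $\|\hat f\|_L\le B$. Note that $\log(2n)=O(\Lambda)$.

Suppose the first term of \eqref{eq:psi} is at least the second. Then $1\le n\le2\Lambda^{-C}d^2$, so $d\ge C_1\log(2n)$. Also $n/d\le2\Lambda^{-C}B^{2/(L-1)}$. Proposition~\ref{prop:mem}(c) with $s=d$ gives an interpolant with index rank at most $B^{2/(L-1)}$ and $R_2(f)\le B^{1/(L-1)}$. By \eqref{eq:rank}, $\|f\|_L\le B$.

Otherwise, let $s$ attain the maximum in \eqref{eq:psi}, and put $B_s=Bs^{1-L/2}$. The second term exceeds $d$, so $B_s>1$. Moreover,
\[
n/\gamma^2\le2\Lambda^{-C}sB_s^{2s/(s+3)} .
\]
Use Proposition~\ref{prop:mem}(c) if $s\ge C_1\log(2n)$. Otherwise use part (a), or part (b) with $\tau=\gamma^2$. In each case $R_2(f)\le B_s$ and $f$ has index rank at most $s$, so $\|f\|_L\le B$. The interpolation is exact unless $s=2$, which proves the last assertion of (i).

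(ii) Let $a=\mathcal A_L(B)+\gamma$, and choose $f_0$ with $\|f_0\|_L\le B$ and $\err(f_0)\le a$. The excess loss $\ell_{f_0}$ has mean at most $a^2$ and variance at most $25a^2$. By Chebyshev's inequality, with probability at least $0.95$,
\[
\Lh(f_0)\le\tau:=\Lh(f^*)+a^2+a\gamma .
\]
Here $\tau\ge\gamma^2$, and every solution $\hat f$ at this tolerance has $\|\hat f\|_L\le B$. Proposition~\ref{prop:unif} with radius $2B$ and $K=1+a/\gamma$ gives
\[
\err(\hat f)^2\le(a+\gamma)^2+\gamma(a+\gamma)\le(a+2\gamma)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:saw}
Let $x\sim N(0,I_d)$ and $f^*(x)=hg_\omega(x_1)$ with $0<h\le1$. Then $\|f^*\|_L\le8h\omega^2$ for all $L$. There is an absolute $\varepsilon_0>0$ such that $\err(f)\le\varepsilon_0h$ implies $R_2(f)\ge h\omega^2/3$.
\end{lemma}
\begin{proof}
The upper bound follows from \eqref{eq:rank} and the cost of a hat function. For the lower bound, Fubini's theorem gives a line parallel to $e_1$ on which $\int_0^1(\bar f-f^*)^2\,dx_1\le C\varepsilon_0^2h^2$. For small $\varepsilon_0$, at least half of the teeth then contain points $t_1<t_2<t_3$ with $f(t_1),f(t_3)\le h/3$ and $f(t_2)\ge2h/3$. On each such tooth the slope of $f$ varies by at least $2h\omega/3$. The total variation of the slope along a line is at most $R_2(f)$.
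\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:five}]
Let $n=n_L(\varepsilon)$. With positive probability, some solution $\hat f$ has error at most $\varepsilon$ and Proposition~\ref{prop:mem}(a) holds with $s=1$. Then \eqref{eq:rank} gives $R_2(\hat f)\le\|\hat f\|_L\lesssim n^2$. Thus $\mathcal A_2(B)\le\varepsilon$ for some $B\lesssim n^2$. Apply Theorem~\ref{thm:curve}(ii) with depth $2$ and $\gamma=\varepsilon/3$, and use $\Psi_2(T)\le2dT^2$.

For the sawtooth, a minimum-cost interpolant has $\|\hat f\|_L\le8\omega^2$. If $L\ge2+4\log_2\omega$, then $\Psi_L(\omega^2)\le C\omega$ by \eqref{eq:extremes}. Proposition~\ref{prop:unif} gives $n_L(\varepsilon)\lesssim\omega$. On the other hand, Lemma~\ref{lem:saw} gives $\mathcal A_2(\omega^2/4)\ge\varepsilon_0$. Since $\omega\le2^d$, the term $s=d\ne2$ of $\Psi_2(\omega^2/4)$ is at least $cd\omega^4$. Theorem~\ref{thm:curve}(i) with $\gamma=1$ gives $n_2(2\varepsilon)\gtrsim d\omega^4$ for $\varepsilon<\varepsilon_0/2$.
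\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For the lower bound, let $\omega=\lfloor\varepsilon_0/(2\varepsilon)\rfloor$, $h=1/(2\omega)$, and $y=hg_\omega(x_1)$. This target is $1$-Lipschitz. By homogeneity, Proposition~\ref{prop:mem}(a) with $s=d$, and \eqref{eq:rank}, with probability at least $0.9$ every solution has $R_2(\hat f)\lesssim hn^{(d+3)/(2d)}$. By Lemma~\ref{lem:saw}, error at most $\varepsilon$ requires $n\gtrsim\omega^{4d/(d+3)}$.

For the upper bound, interpolate the link function linearly on a grid of mesh $\varepsilon/8$ in $|t|\le C\sqrt{\log(1/\varepsilon)}$, and extend it by constants. This has error at most $\varepsilon/4$, index rank at most $1$, and $R_2$ cost $B\lesssim1/\varepsilon$. Take $\gamma=\varepsilon/4$. For $L\ge C\log(1/\varepsilon)$, \eqref{eq:extremes} gives $\Psi_L(B/\gamma)\lesssim d+1/\varepsilon$. Theorem~\ref{thm:curve}(ii) then gives $n_L(\varepsilon)\lesssim\varepsilon^{-3}$.
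\end{proof}

\end{document}
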